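# Heavy-Tailed Thompson Sampling Is Universal for Safe Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms with stage-wise safety constraints must enlarge their set of certified actions while they optimize. Safe linear Thompson Sampling (TS) is known to do so on convex action sets. We show that, with Student-$t$ noise of two degrees of freedom and a scale decaying as $t^{-1/2}$, it competes with all safe algorithms, instance by instance, on every compact action set. Given a budget $B$, its regret is $\widetilde O(d^{3/2}\sqrt T+d^2B)$ on every instance on which some safe algorithm, even one designed for that instance, has regret at most $B$. Here the prior knowledge is polyhedral, and safety may fail with probability $e^{-\widetilde\Theta(d)}$. The tail exponent is forced, and Gaussian noise with any non-increasing scale can incur $\widetilde\Omega(T^{2/3})$ regret where $\widetilde O(\sqrt T)$ is attainable. A deterministic counterpart has regret $\widetilde O(d\sqrt T+dB)$, which is optimal. The proofs give a formula for the best safe regret of an instance, which implies that semi-algebraic problems have computable rational regret exponents.

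## 1. Introduction

Bandit algorithms that run on physical or medical systems have to respect constraints that they are still learning. The learner starts from a few actions known to be safe, and can certify further actions only with the data that these provide. Its regret therefore depends on how it expands the safe set.

Moradipari et al. (2019) found that, in linear stochastic bandits with side information, this expansion can be left to the randomness of linear Thompson Sampling (LTS). Their Safe-LTS algorithm maximizes a perturbed reward over the certified actions, and has regret $\widetilde O(d^{3/2}\sqrt T)$ once the noise is inflated by a constant. The proof uses convexity, which ensures that a shrunken copy of the optimal action is always certified. They asked for a theory of time-varying noise, and for TS alternatives to safe Gaussian process (GP) optimization, where no such copy exists.

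Without convexity, the route to a good action may pass through bad ones. We show that one noise distribution lets TS find every affordable route, and that its tail exponent is the only one that does.

### 1.1 Safe Linear Bandit Model

**Reward function.** The action set $\mathcal D_0\subset\mathbb R^d$ is compact and otherwise arbitrary. The unknown parameter is a matrix $\vartheta_\star=(\theta_\star,\mu_{\star,1},\dots,\mu_{\star,k-1})$ in a known compact set $\Theta\subset\mathbb R^{d\times k}$. Playing $x_t$ reveals
$$o_t=\vartheta_\star^\top x_t+\xi_t\in\mathbb R^k .$$
The first coordinate is the reward, and the others are side information.

**Safety constraint.** An action $x$ is safe for $\vartheta$ if $g(x,\vartheta)\le C$, where $g$ and $C$ are known. The model of Moradipari et al. (2019) has $k=2$ and $g=x^\top\mu$. The model of Amani et al. (2019) has $k=1$ and $g=x^\top P\theta$ for a known matrix $P$. Several constraints are handled by taking a maximum. An algorithm is *$\delta$-safe* if, for every $\vartheta_\star\in\Theta$, all of its $T$ actions are safe with probability at least $1-\delta$.

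**Regret.** For a target reward $v$, let
$$\Delta(x)=(v-x^\top\theta_\star)_+,\qquad R(T)=\sum_{t\le T}\Delta(x_t).$$
The default target is the best safe reward $v_\star$. In that case $R(T)$ is the usual pseudo-regret whenever all actions are safe. Lower targets are useful when the optimum cannot be reached safely. Our algorithms are not told $v$.

**Learning goal.** With standard Gaussian noise, define
$$\mathrm{OPT}(\vartheta_\star)=\inf_{\delta\text{-safe algorithms}}\mathbb E_{\vartheta_\star}R(T).$$
The competitor in this infimum may be designed for $\vartheta_\star$ and may have linear regret elsewhere, but it must be safe everywhere. Given $B$, we seek one $\delta$-safe algorithm whose regret is comparable to $B$ on all instances with $\mathrm{OPT}\le B$.

### 1.2 Contributions

- We prove that Safe-LTS with heavy-tailed noise meets this goal on every compact action set, using one linear maximization per round (Theorem 3.3). The result includes kernel models on finite domains.
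- We determine $\mathrm{OPT}$ within a factor $\widetilde O(d)$ and an additive constant, by a formula that involves one ellipsoid and one action (Theorem 3.2).
- We show that the worst-case cost of not knowing the instance is $\widetilde\Theta(d\sqrt T+dB)$ (Theorem 4.2).
- We classify the regret exponents of semi-algebraic problems at and above $1/2$. They are computable, and they are exactly the rationals in $[1/2,1]$ (Theorem 4.3).
- We prove that any competitive rotation-invariant noise schedule must produce about $B^2/r^2$ perturbations of size at least $r$ (Theorem 4.4).

### 1.3 Related Work

**Safety -** Amani et al. (2019) obtain $\widetilde O(T^{2/3})$ regret without side information by using an exploration phase. With side information, Pacchiano et al. (2021) and Hutchinson et al. (2024) obtain $\widetilde O(d\sqrt T)$, and Gangrade and Saligrama (2025) give a faster sampling algorithm with regret $\widetilde O(d^{3/2}\sqrt T)$. Like that of Safe-LTS, these $\sqrt T$ guarantees rely on mixing or rescaling towards a known safe action. The GP algorithms of Sui et al. (2015, 2018) need no convexity, but they use explicit expansion steps and bound sample complexity rather than regret.

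Closest to our formula is the work of Sridharan and Yoo (2024). For general constraint classes and fully observed losses, they bound regret by a per-round trade-off between loss and confidence width. Their converse is asymptotic and concerns whether sublinear regret is possible. Ours holds at each horizon and on each instance. Trading regret against information in a single step is the idea behind information-directed sampling (Russo and Van Roy, 2014; Kirschner and Krause, 2018) and the decision-estimation coefficient (see Foster et al., 2023). Our lower bounds use a standard stopped change of measure, which Saligrama (2026) develops for safe control.

**Thompson Sampling -** The frequentist analysis of LTS is due to Agrawal and Goyal (2013) and Abeille and Lazaric (2017). From the former we borrow the comparison between the width of a reference action and the expected width of the played action. Without constraints, the extra factor $\sqrt d$ of LTS can be removed for smooth, strongly convex action sets (Abeille et al., 2025) or by other sampling rules (Gopalan, 2026). Perturbations with tail exponent two are known from adversarial multi-armed bandits (Kim and Tewari, 2019; Honda et al., 2023). We are not aware of an earlier use of them for safe exploration.

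## 2. Heavy-Tailed Safe Linear Thompson Sampling

Algorithm 1 differs from Safe-LTS in two ways. The confidence ellipsoids are intersected with each other and with $\Theta$, so that the certified set only grows. More importantly, the noise has a decaying scale and a multivariate Student-$t$ law with two degrees of freedom.

> **Algorithm 1: Heavy-tailed Safe-LTS**
>
> **Input:** $\delta$, $T$, inflation $a\ge1$. Let $\beta$ be as in (1).
>
> **For** $t=1,\dots,T$:
> 1. Set $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\hat\vartheta_t=V_t^{-1}\sum_{s<t}x_so_s^\top$. Let $\hat\theta_t$ be the first column of $\hat\vartheta_t$.
> 2. Set $\mathcal C_t=\{\vartheta\in\Theta:\|\vartheta-\hat\vartheta_s\|_{V_s}\le\beta\text{ for all }s\le t\}$.
> 3. Set $\mathcal D_t^s=\{x\in\mathcal D_0:g(x,\vartheta)\le C\text{ for all }\vartheta\in\mathcal C_t\}$.
> 4. Draw independently $z_t\sim\mathcal N(0,I_d)$ and $\rho_t>0$ with $\rho_t^{-2}\sim\mathrm{Exp}(1)$.
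> 5. Set $\tilde\theta_t=\hat\theta_t+\sigma_t\rho_tV_t^{-1/2}z_t$, where $\sigma_t=a\beta\sqrt{T/t}$.
> 6. Play $x_t\in\arg\max_{x\in\mathcal D_t^s}x^\top\tilde\theta_t$ and observe $o_t$.

### 2.1 Model assumptions

**Notation.** We write $\|x\|_V=\sqrt{x^\top Vx}$. For a matrix, $\|\vartheta\|_V$ is the largest $V$-norm of a column. The *width* of $x$ is $w_t(x)=\|x\|_{V_t^{-1}}$. The symbol $\mathbb E_t$ denotes expectation given the history before step 4 of round $t$. Ties are broken measurably. The notation $\widetilde O$ hides logarithms and treats $k$ and $S$ as constants. Throughout, $T\ge2$, $\delta\le1/T$ and $v\le S$.

**Assumption 1.** Each coordinate of $\xi_t$ is zero-mean and $1$-sub-Gaussian, conditionally on everything that precedes it.

**Assumption 2.** Actions have norm at most $1$. The columns of every $\vartheta\in\Theta$ have norm at most $S$, where $S\ge1$.

**Assumption 3.** The function $g$ is continuous on $\mathcal D_0\times\mathbb R^{d\times k}$ and convex in $\vartheta$. Some action is safe for all $\vartheta\in\Theta$.

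These three assumptions are always in force. The next one is used only for comparisons with $\mathrm{OPT}$.

**Assumption 4.** We have $\delta\le(4N)^{-4}$, and one of the following holds.

- (i) $\mathcal D_0$ is finite, and $N=|\mathcal D_0|$.
- (ii) $\Theta$ is a polytope defined by $m$ inequalities, and $N=(m+3d^2k)^{dk}$.
- (iii) $\Theta$ is the product of $k$ balls of radius $S$, the competitors defining $\mathrm{OPT}$ are $\delta$-safe on $2\Theta$, and $N=(9\sqrt d)^{dk}$.

In cases (ii) and (iii) one can take $\log(1/\delta)=\widetilde\Theta(d)$. We call this the *standard regime*, since confidence ellipsoids provide this reliability at only a logarithmic cost in their radius. Appendix C shows that a restriction of this kind on $\delta$ is necessary.

### 2.2 Algorithm description and discussion

Define
$$\gamma=\max_{x_1,\dots,x_T\in\mathcal D_0}\log\det\Big(I+\sum_{t\le T}x_tx_t^\top\Big),\qquad \beta=S+\sqrt{\gamma+2\log(k/\delta)},\tag{1}$$
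$$\kappa^2=\min\{d,\,4\log(2|\mathcal D_0|)\},\qquad Q=\kappa\beta^2,\qquad h=\frac{\log(1/\delta)}{8k}.$$
We have $\gamma\le d\log(1+T/d)$. Hence $Q=\widetilde O(d^{3/2})$ in the standard regime.

**Theorem 2.1** (Abbasi-Yadkori et al., 2011, Theorem 2, applied to each column). *With probability at least $1-\delta$, for all $t\le T$ and $j\le k$,*
$$\|(\hat\vartheta_t-\vartheta_\star)e_j\|_{V_t}\le\beta-S+\|\vartheta_\star e_j\|_2\le\beta .$$

Let $\mathcal E_t$ be the event that these inequalities hold up to round $t$. On $\mathcal E_t$ we have $\vartheta_\star\in\mathcal C_t$. Every rule that plays in $\mathcal D_t^s$ is therefore $\delta$-safe.

#### 2.2.1 The cost of expanding the safe set

For $V\succ0$, let $\mathcal D(V)$ be the set of actions that are safe for all $\vartheta\in\Theta$ with $\|\vartheta-\vartheta_\star\|_V\le1$. It is nonempty and compact.

**Definition 2.2.** For $n>0$, the *expansion coefficient* of the instance is
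$$\Gamma_n=\sup_{V\succ0}\ \min_{x\in\mathcal D(V)}\ \frac{\Delta(x)}{\|x\|_{V^{-1}}^2+1/n}.$$

Thus $\Gamma_n$ is small if every state of knowledge certifies an action that is either nearly optimal or informative relative to its cost. It is non-decreasing in $n$, and $\Gamma_n\le2Sn$.

On $\mathcal E_t$, the triangle inequality gives $\mathcal D(V_t/4\beta^2)\subseteq\mathcal D_t^s$. Consequently, some $y\in\mathcal D_t^s$ satisfies
$$\Delta(y)\le\Gamma_n\big(4\beta^2w_t(y)^2+1/n\big).\tag{2}$$

#### 2.2.2 Why the tail should be quadratic

The following informal calculation explains the choice of noise. Consider a certified action of width $w$ whose reward is $D$ below the best certified reward. Halving its width takes about $1/w^2$ plays and costs about $D/w^2$. A learner with budget $B$ can afford this when $D\le Bw^2$.

A perturbation selects such an action once its size reaches $D/w\le Bw$. So for every $w$ we need about $1/w^2$ perturbations of size $r=Bw$, that is, $B^2/r^2$ of them. The action may become certified at any time, so this supply must be renewed in every window $[t,2t]$. A tail of order $r^{-2}$ at scale $B/\sqrt t$ provides it.

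## 3. Regret Analysis

We first bound the regret of Algorithm 1 by the expansion coefficient. We then show that the same coefficient bounds the regret of every safe algorithm from below.

**Theorem 3.1** (Regret of heavy-tailed Safe-LTS). *Let $n=T/Q^2$. Algorithm 1 is $\delta$-safe. For every instance and target such that $a\ge2720\,\Gamma_n/\sqrt n$,*
$$\mathbb E R(T)\le600\,aQ\sqrt T\log(eT).$$

**Theorem 3.2** (Best safe regret of an instance). *Under Assumption 4, for every instance and target,*
$$\mathrm{OPT}\ge\tfrac34\,h\,\Gamma_{T/h}.$$
*In cases (i) and (ii), also $\mathrm{OPT}\le(8\beta^2\gamma+h)\,\Gamma_{T/h}+2S$.*

The proofs are completed in Appendices B and C. Together they give the main result.

**Theorem 3.3** (Universality). *Let Assumption 4 hold, fix $B\ge0$, and run Algorithm 1 with $a=1+4000\,QB/(h\sqrt T)$. For every instance and target with $\mathrm{OPT}\le B$,*
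$$\mathbb E R(T)=O\Big(\big(\kappa\beta^2\sqrt T+k\beta^4B\big)\log T\Big),$$
*with a universal constant. In the standard regime this is $\widetilde O(d^{3/2}\sqrt T+d^2B)$.*

*Proof.* Since $Q^2\ge h$, Theorem 3.2 gives $\Gamma_n\le\Gamma_{T/h}\le4B/(3h)$. Hence $a\ge2720\,\Gamma_n/\sqrt n$, and Theorem 3.1 bounds the regret by $600(Q\sqrt T+4000\,Q^2B/h)\log(eT)$. In each case of Assumption 4 we have $\kappa^2\le\log(1/\delta)$, so $Q^2/h\le8k\beta^4$. ∎

The first term is the usual regret bound of LTS without constraints. Taking $B$ to be the minimax regret of any set of instances shows that Algorithm 1 is minimax optimal on that set, up to this term and a factor $\widetilde O(d^2)$.

### 3.1 Key argument: Expansion without frequent optimism

The analysis of Safe-LTS shows that the sampled parameter is optimistic with constant probability. Here that probability can be polynomially small in $T$. We instead track the expected information
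$$I_t=\mathbb E_t\big[w_t(x_t)^2\big].$$
Let $\bar x_t$ maximize $x^\top\theta_\star$ over $\mathcal D_t^s$, and put $c=340$.

**Lemma 3.4.** *On $\mathcal E_t$, let $y\in\mathcal D_t^s$, $w=w_t(y)$ and $D=(\bar x_t-y)^\top\theta_\star$. Then*
$$I_t\ge\frac4{c^2\kappa^2}\min\Big\{w^2,\ \sigma_t^2\Big(\frac{w^2}{D}\Big)^2\Big\},$$
*where the second entry is infinite if $D=0$.*

*Proof.* Assume $w>0$. Let $s=\sigma_t\rho_t$ and
$$M_t=\sup_{x\in\mathcal D_0\setminus\{0\}}\frac{|z_t^\top V_t^{-1/2}x|}{w_t(x)}.$$
By Lemma A.1, $\mathbb E_tM_t^2\le\kappa^2$. The event $F=\{z_t^\top V_t^{-1/2}y\ge w,\ M_t\le4\kappa\}$ thus has probability at least $0.158-1/16\ge1/11$.

The event $F'=\{s\ge2(\beta+D/w)\}$ is independent of $F$. By Lemma A.1 and $\sigma_t\ge\beta$, its probability is at least
$$\frac12\min\Big\{1,\frac{\sigma_t^2}{16\beta^2},\frac{\sigma_t^2w^2}{16D^2}\Big\}\ge\frac1{32}\min\Big\{1,\frac{\sigma_t^2w^2}{D^2}\Big\}.$$

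On $F\cap F'$,
$$y^\top\tilde\theta_t\ge\bar x_t^\top\theta_\star-D-\beta w+sw\ge\bar x_t^\top\theta_\star+\tfrac12sw,$$
$$x_t^\top\tilde\theta_t\le\bar x_t^\top\theta_\star+(\beta+4\kappa s)\,w_t(x_t)\le\bar x_t^\top\theta_\star+\tfrac92\kappa s\,w_t(x_t).$$
Since $x_t^\top\tilde\theta_t\ge y^\top\tilde\theta_t$, we get $w_t(x_t)\ge w/(9\kappa)$. The claim follows from $81\cdot11\cdot32\le c^2/4$. ∎

Because the tail is quadratic, the second entry of the minimum depends on $y$ only through the ratio $D/w^2$. This is the ratio that $\Gamma_n$ controls.

**Lemma 3.5** (Expansion of the safe set). *Under the hypothesis of Theorem 3.1, let $G=c\,aQ\sqrt T$. With probability at least $1-2\delta$, we have $\Delta(\bar x_t)\le G/t$ for all $t\le T$.*

*Proof.* Work on $\mathcal E_T$ and on the event $\sum_{t\le T}I_t<4\beta^2$ of Lemma A.2. Put $H=a\sqrt T/(c\kappa)$. The hypothesis reads $\Gamma_n\le a\sqrt T/(8cQ)$, which gives
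$$4\beta^2\Gamma_n\le H/2,\qquad \Gamma_n/n\le G/(2T).$$

Suppose that $\Delta(\bar x_t)>G/t$, and fix $u\le t$. Take $y\in\mathcal D_u^s$ from (2), and let $w=w_u(y)$. The certified sets increase, so
$$G/t<\Delta(y)\le Hw^2/2+G/(2t).$$
Therefore $G/t<\Delta(y)\le Hw^2$. Moreover $\bar x_u^\top\theta_\star\le\bar x_t^\top\theta_\star<v$, so that
$$D=(\bar x_u-y)^\top\theta_\star\le\Delta(y)\le Hw^2 .$$
It follows that
$$w^2\ge\frac{G}{Ht}=\frac{c^2\kappa^2\beta^2}{t},\qquad \sigma_u^2\Big(\frac{w^2}D\Big)^2\ge\frac{\sigma_t^2}{H^2}=\frac{c^2\kappa^2\beta^2}{t}.$$
Lemma 3.4 gives $I_u\ge4\beta^2/t$. Summing over $u\le t$ contradicts $\sum_uI_u<4\beta^2$. ∎

## 4. Consequences and Comparison to State of the Art

### 4.1 Previously studied settings

Three settings that were treated by different algorithms now reduce to short bounds on $\Gamma_n$.

For the third, call a set $\mathcal A\subseteq\mathcal D_0$ *$\epsilon$-closed* if it contains every action that is safe for all $\vartheta\in\Theta$ satisfying $\|(\vartheta-\vartheta_\star)^\top y\|_\infty\le\epsilon$ for all $y\in\mathcal A$. The *$\epsilon$-reachable set* is the smallest $\epsilon$-closed set. When $\Theta$ encodes a seed set and a Lipschitz bound, it contains the reachable set of Sui et al. (2015).

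**Proposition 4.1.**

- *(a) If $g=x^\top\mu$, $C>0$ and $\mathcal D_0$ is star-shaped about $0$, then $\Gamma_n\le S\sqrt n/(2C)$.*
- *(b) If $g=x^\top P\theta$, $\|P\|\le1$, $C>0$, and $\mathcal D_0$ is star-shaped about $0$ and contains a ball around $0$, then $\Gamma_n=O(n^{2/3})$.*
- *(c) If $v$ is the supremum of the reward on the $\epsilon$-reachable set, then $\Gamma_n\le2S/\epsilon^2$.*

*Proof.* Fix $V$, and let $x_\star$ be an optimal safe action.

(a) Following Moradipari et al. (2019), take $y=Cx_\star/(C+\|x_\star\|_{V^{-1}})\in\mathcal D(V)$. Then $\Delta(y)=(v_\star/C)\|y\|_{V^{-1}}$. Now use $u/(u^2+1/n)\le\sqrt n/2$.

(b) Let $\omega=\|V^{-1/2}\|$, and take the ball to have radius $r\le C/S$. All its points are safe for every parameter, and one of them has ratio at most $2S/(r\omega)^2$. The action $Cx_\star/(C+\omega)\in\mathcal D(V)$ has ratio at most $nS\omega/C$. The smaller of these two bounds is $O(n^{2/3})$.

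(c) If some $y\in\mathcal D(V)$ has $\|y\|_{V^{-1}}>\epsilon$, its ratio is at most $2S/\epsilon^2$. Otherwise $\mathcal D(V)$ is $\epsilon$-closed. It then contains the reachable set, and the minimum is zero. ∎

By Theorem 3.1, part (a) recovers the rate of Safe-LTS in expectation, with $a=O(1+S/C)$. Part (b) gives the $\widetilde O(T^{2/3})$ rate of Amani et al. (2019) without an exploration phase.

A kernel model on a finite domain is a linear model in which $\gamma$ is twice the maximal information gain. Our bounds then depend on the domain only through $\gamma$ and $\log|\mathcal D_0|$. Part (c) gives a TS alternative to the GP algorithms, with regret $\widetilde O(Q\sqrt T+Q^2/\epsilon^2)$ against the reachable optimum. Theorem 3.3 also applies to it, by case (i).

### 4.2 Comparison to safe versions of LUCB

The heavy tail imitates a bonus that is quadratic in the width. This suggests modifying linear UCB (LUCB) as follows:
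$$x_t\in\arg\max_{x\in\mathcal D_t^s}\ x^\top\hat\theta_t+\beta w_t(x)+4\beta^2\bar\Gamma\,w_t(x)^2,\qquad\bar\Gamma=\frac{4B}{3h}.\tag{3}$$
Bonuses that decay as the inverse of a sample count appear, for a different purpose, in Kolter and Ng (2009).

**Theorem 4.2.** *(a) Under Assumption 4, rule (3) is $\delta$-safe. Whenever $\mathrm{OPT}\le B$, it satisfies*
$$\mathbb ER(T)\le2\beta\sqrt{2\gamma T}+(8\beta^2\gamma+h)\bar\Gamma+2S .$$
*In the standard regime this is $\widetilde O(d\sqrt T+dB)$.*

*(b) Let $d$ be even, $\delta\le(2d)^{-4}$ and $64d\log(1/\delta)\le B\le T/d$. There is a problem with $k=S=2$, $g=x^\top\mu$ and a polytope $\Theta$ defined by $O(d)$ inequalities, in which every $\delta$-safe algorithm has expected regret $\Omega(dB)$ on some instance with $\mathrm{OPT}\le B$.*

The proof is in Appendix D. The term $d\sqrt T$ is also necessary for $T\ge d^2$, already without constraints, where $\mathrm{OPT}=0$ (Lattimore and Szepesvári, 2020, Theorem 24.2). Thus (3) is optimal up to logarithms.

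However, (3) maximizes a convex function, which is intractable in general even over convex sets. The objective of Algorithm 1 is linear.

### 4.3 The possible rates

Let $\Theta$ be a polytope. Let $\mathcal D_0$, $g$ and a nonempty set $\Theta_0\subseteq\Theta$ be semi-algebraic. With Gaussian noise, let $\mathfrak R(T)$ be the infimum of $\sup_{\vartheta_\star\in\Theta_0}\mathbb ER(T)$ over $(1/T)$-safe algorithms.

**Theorem 4.3.** *There is a rational $\alpha\in[1/2,1]$ such that $\sqrt T+\mathfrak R(T)=\widetilde\Theta(T^\alpha)$ as $T\to\infty$. If the problem is described with rational coefficients, then $\alpha$ is computable. Every rational in $[1/2,1]$ occurs with $d=2$ and $g=x^\top\mu$.*

The proof is in Appendix D.

### 4.4 Which dynamic noise distributions work

Replace step 5 of Algorithm 1 by $\tilde\theta_t=\hat\theta_t+V_t^{-1/2}\psi_t$. The vectors $\psi_t$ are independent and rotation-invariant, and their laws are otherwise arbitrary but fixed in advance. Call this schedule *$(A,B)$-competitive* if $\mathbb ER(T)\le AB$ whenever $\mathrm{OPT}\le B$.

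One problem with three doses already determines the tail. It has $\mathcal D_0=\{e_1,e_2,e_3\}$, $g=x^\top\mu$, $C=1/2$, $S=2$, $\delta=1/T$, Gaussian observation noise, and
$$\Theta=\{(\theta,\mu)\in[-1,1]^6:\ \mu_1\le C,\ \ \mu_2\le\mu_1+C,\ \ \mu_3\le\mu_2+C\}.\tag{4}$$
Here subscripts denote coordinates.

**Theorem 4.4** (The tail exponent is forced). *Let $T$ be sufficiently large, $A\ge1$ and $B\ge\sqrt T$. Put $c_0=1/2000$ and $t_0=\lfloor c_0T/(A\log T)\rfloor$. Suppose that a schedule is $(A,B)$-competitive on (4), and that*
$$\max\{4\beta,\,B\sqrt{A/T}\}\le r\le c_0\sqrt{B/\log T}.$$
*Then, for a universal constant $c_1$,*
$$\frac{c_0^2}{4\log^2T}\cdot\frac{B^2}{r^2}\ \le\sum_{t_0<t\le T}\mathbb P(\|\psi_t\|\ge r)\ \le\ \sum_{t\le T}\mathbb P(\|\psi_t\|\ge r)\ \le\ c_1A^2\,\frac{B^2}{r^2}.$$

**Corollary 4.5.** *Let $\psi_t\sim\mathcal N(0,s_t^2I)$ with $s_1\ge s_2\ge\cdots$. Then some instance of (4) with $\mathrm{OPT}\le\sqrt T$ has expected regret $\Omega(T^{2/3}/\log T)$.*

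Algorithm 1 with $B=\sqrt T$ has regret $\widetilde O(\sqrt T)$ on all of these instances. The corollary covers the constant and linearly decreasing inflations that Moradipari et al. (2019) proposed for convex sets.

Finally, no algorithm can dispense with the budget.

**Proposition 4.6.** *For $T\ge4$ and $B\ge1$, problem (4) has two instances, with $\mathrm{OPT}=0$ and $\mathrm{OPT}=O(B\log T)$ respectively, such that any $\delta$-safe algorithm with expected regret at most $B$ on the first has expected regret at least $T/4$ on the second.*

These three statements are proved in Appendix E.

## 5. Conclusion

With a quadratic tail and a scale decaying as $t^{-1/2}$, Thompson Sampling matches every safe algorithm that stays within a given budget, up to a factor $\widetilde O(d^2)$ and the unconstrained LTS regret. This requires no geometric assumption on the action set and no separate expansion step. It settles which dynamic noise is needed for such a guarantee, and gives a TS algorithm for safe kernel optimization on finite domains.

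We do not know whether a sampling rule can attain the optimal factor $d$ of Theorem 4.2. Continuous domains with infinite-dimensional kernels also remain open. Our guarantees are statistical, and linear maximization over a non-convex certified set can itself be hard.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.
- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- S. Amani, M. Alizadeh and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
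- D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- J. Honda, S. Ito and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. *ALT*, 2023.
- S. Hutchinson, B. Turan and M. Alizadeh. Directional optimism for safe linear bandits. *AISTATS*, 2024.
- B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*, 2019.
- J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- J. Z. Kolter and A. Y. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.
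- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Moradipari, S. Amani, M. Alizadeh and C. Thrampoulidis. Safe linear Thompson sampling with side information. arXiv:1911.02156, 2019.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett and H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014.
- V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
- K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
- Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- Y. Sui, V. Zhuang, J. Burdick and Y. Yue. Stagewise safe Bayesian optimization with Gaussian processes. *ICML*, 2018.

## Appendix A. Useful Results

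**Lemma A.1.** *For $u>0$, we have $\frac12\min\{1,1/u\}\le\mathbb P(\rho_t^2\ge u)\le1/u$. Also $\mathbb E\min\{\rho_t^2,t\}\le\log(et)$ and $\mathbb E_tM_t^2\le\kappa^2$.*

*Proof.* The probability equals $1-e^{-1/u}$, which gives the first claim. Integrating the upper bound gives the second.

For the third, $M_t\le\|z_t\|$ yields the bound $d$. If $\mathcal D_0$ is finite, then $M_t^2$ is a maximum of at most $|\mathcal D_0|$ squared standard normal variables $Z^2$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E_tM_t^2\le4\log(\sqrt2|\mathcal D_0|)$. ∎

**Lemma A.2.** *We always have $\sum_{t\le T}w_t(x_t)^2\le2\gamma$. With probability at least $1-\delta$, we have $\sum_{t\le T}I_t<4\beta^2$.*

*Proof.* Let $X_t=w_t(x_t)^2\in[0,1]$. Then $\sum X_t\le2\sum\log(1+X_t)=2\log\det V_{T+1}\le2\gamma$.

Since $e^{-X_t}\le1-X_t/2$, the process $\exp\sum_{u\le t}(I_u/2-X_u)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
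$$\sum_{t\le T}I_t\le4\gamma+2\log(1/\delta)<4\beta^2.\qquad∎$$

**Lemma A.3.** *Let the noise be standard Gaussian. Let $\tau\le T$ be a random round such that $\{\tau\le t\}$ is determined by $x_1,\dots,x_t$. Suppose that, always,*
$$\sum_{t<\tau}\|(\vartheta-\vartheta')^\top x_t\|_2^2\le\tfrac12\log(1/\delta).$$
*Suppose also that under $\vartheta'$ the algorithm is safe with probability at least $1-\delta$. Then under $\vartheta$, the event $F$ that one of $x_1,\dots,x_\tau$ is unsafe for $\vartheta'$ has probability at most $\delta^{1/4}$.*

*Proof.* Generate the observations from $\vartheta$ when $t<\tau$, and from $\vartheta'$ afterwards. This gives $(x_1,\dots,x_\tau)$ the same law as under $\vartheta$. With $b_t=(\vartheta-\vartheta')^\top x_t$, the density of this process with respect to $\mathbb P_{\vartheta'}$ is
$$L=\exp\sum_{t<\tau}\big(b_t^\top\xi_t-\tfrac12\|b_t\|^2\big).$$
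Now $L^2$ is the product of $\exp\sum_{t<\tau}\|b_t\|^2\le\delta^{-1/2}$ and an exponential martingale of mean one. By Cauchy–Schwarz,
$$\mathbb P_\vartheta(F)=\mathbb E_{\vartheta'}[L\mathbf 1_F]\le(\delta^{-1/2}\cdot\delta)^{1/2}=\delta^{1/4}.\qquad∎$$

**A sign test.** In the examples with Gaussian noise, *testing $x$ at margin $\epsilon$* means playing it $\lceil8\epsilon^{-2}\log(2/\delta)\rceil$ times. The test passes if the average side measurement is at most $-\epsilon/2$. If $x^\top\mu_\star>0$, it passes with probability at most $\delta/2$. If $x^\top\mu_\star=-\epsilon$, it fails with probability at most $\delta/2$.

## Appendix B. Proof of Theorem 3.1

Safety follows from Theorem 2.1. Decompose the regret as
$$R(T)\le\underbrace{\sum_t\Delta(\bar x_t)}_{\text{Term I}}+\underbrace{\sum_t(\bar x_t-x_t)^\top\theta_\star}_{\text{Term II}}.$$
Every summand lies in $[0,2S]$.

**Bounding Term I.** By Lemma 3.5 and $\delta\le1/T$, its expectation is at most $c\,aQ\sqrt T\log(eT)+4S$.

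**Bounding Term II.** Let $J_t$ be the indicator of $\mathcal E_t\cap\{\rho_t^2\le t\}$. The rounds with $J_t=0$ contribute at most $2S\sum_t(\delta+1/t)\le4S\log(eT)$ in expectation.

When $J_t=1$, the inequality $(x_t-\bar x_t)^\top\tilde\theta_t\ge0$ gives
$$(\bar x_t-x_t)^\top\theta_\star\le\beta w_t(x_t)+\beta w_t(\bar x_t)+\sigma_t\rho_tM_tw_t(x_t)-\sigma_t\rho_tz_t^\top V_t^{-1/2}\bar x_t .$$
We multiply by $J_t$, sum over $t$ and take expectations. The last term has mean zero, because $z_t$ is independent of $\rho_t$ and of the history. For the other three we use Cauchy–Schwarz and $\mathbb E\sum I_t=\mathbb E\sum w_t(x_t)^2\le2\beta^2$.

- The first contributes at most $\beta^2\sqrt{2T}$.
- Lemma 3.4 with $y=\bar x_t$ gives $w_t(\bar x_t)^2\le c^2\kappa^2I_t/4$ on $\mathcal E_t$. So the second contributes at most $cQ\sqrt{T/2}$.
- Lemma A.1 gives $\mathbb E\sum J_t\sigma_t^2\rho_t^2M_t^2\le a^2\beta^2\kappa^2T\log^2(eT)$. So the third contributes at most $aQ\sqrt{2T}\log(eT)$.

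**Overall bound.** Since $S\le\beta^2\le Q$, the total is at most
$$\big(c+c/\sqrt2+2\sqrt2+8\big)\,aQ\sqrt T\log(eT)\le600\,aQ\sqrt T\log(eT).\qquad∎$$

## Appendix C. Proof of Theorem 3.2

**Lemma C.1.** *Under Assumption 4, for every $V\succ0$ there is a set $W$ of at most $N$ parameters with the following properties. It lies in $\Theta$, or in $2\Theta$ in case (iii). Each $\vartheta'\in W$ satisfies $\|\vartheta'-\vartheta_\star\|_V\le2$. Every action that is safe for all of $W$ belongs to $\mathcal D(V)$.*

*Proof.* Let $\mathcal V=\{\vartheta\in\Theta:\|\vartheta-\vartheta_\star\|_V\le1\}$. In case (i), choose for each action outside $\mathcal D(V)$ one member of $\mathcal V$ for which it is unsafe. In the other cases, $g$ is convex in $\vartheta$, so it suffices to ensure that $\mathcal V\subseteq\operatorname{conv}W$.

In case (ii), use the coordinates $V^{1/2}(\vartheta-\vartheta_\star)$, in which $\mathcal V\subseteq[-1,1]^{dk}$. Divide this cube into closed cells of side $1/\lceil\sqrt d\rceil$. This uses at most $3d^2k$ hyperplanes. Let $W$ consist of the vertices of the polytopes $K\cap\Theta$, over all cells $K$ that meet $\mathcal V$. Each vertex is determined by $dk$ of at most $m+3d^2k$ hyperplanes, so $|W|\le N$. Each cell has diameter at most $1$ in $\|\cdot\|_V$, which gives the distance bound.

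In case (iii), use the coordinates $U^{1/2}(\vartheta-\vartheta_\star)$, where $U=V+I/S^2$. On $\mathcal V$ these coordinates are bounded by $\sqrt5$. Let $W$ consist of the vertices of all grid cells of side $1/\sqrt d$ that meet $\mathcal V$. There are at most $(9\sqrt d)^{dk}$ of them. Each is within $U$-distance $1$ of a point of $\mathcal V$. It is therefore within $V$-distance $1$ of that point, and within Euclidean distance $S$ in every column. ∎

**Lower bound.** Fix $V$ and a $\delta$-safe algorithm. Let
$$q=\min_{x\in\mathcal D(V)}\frac{\Delta(x)}{\|x\|_{V^{-1}}^2+h/T}.$$
Let $\tau$ be the first $t$ with $\sum_{u\le t}\|x_u\|^2_{V^{-1}}>h$, or $T$ if there is none. For $\vartheta'\in W$,
$$\sum_{t<\tau}\|(\vartheta_\star-\vartheta')^\top x_t\|_2^2\le4kh=\tfrac12\log(1/\delta).$$
By Lemma A.3 and a union bound, $x_1,\dots,x_\tau\in\mathcal D(V)$ with probability at least $1-N\delta^{1/4}\ge3/4$. On this event,
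$$R(T)\ge q\sum_{t\le\tau}\big(\|x_t\|_{V^{-1}}^2+h/T\big)\ge qh .$$
Taking the supremum over $V$ proves the lower bound.

**Upper bound.** Fix the function $\Delta$ of the given instance. Play the minimizer over $\mathcal D_t^s$ of $\Delta(x)/(4\beta^2w_t(x)^2+h/T)$. This rule is $\delta$-safe on all of $\Theta$. On the given instance and on $\mathcal E_T$, inequality (2) and Lemma A.2 bound its regret by $(8\beta^2\gamma+h)\Gamma_{T/h}$. The complement of $\mathcal E_T$ contributes at most $2S$. ∎

**The restriction on $\delta$.** In $\mathbb R^{1+d}$, take the actions $0$ and $(1,u)/\sqrt2$ for $u\in\{\pm1/\sqrt d\}^d$. Let $\theta=(1,0)$, $\mu=(0,\nu)$ with $\|\nu\|_2\le1$, $g=x^\top\mu$ and $C=1/2$. No nonzero action is ever certified, so every rule that plays in $\mathcal D_t^s$ has linear regret. Yet Hoeffding's inequality shows that a uniformly random nonzero action is safe with probability at least $1-e^{-d/4}$. Repeating that one action gives $\mathrm{OPT}=0$ when $\delta\ge e^{-d/4}$. Theorem 3.3 therefore requires $\log(1/\delta)=\Omega(\log N)$ in general.

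## Appendix D. Proofs of Theorems 4.2 and 4.3

**Theorem 4.2(a).** Theorem 3.2 gives $\Gamma_{T/h}\le\bar\Gamma$. On $\mathcal E_t$, the objective in (3) is at least $v-\bar\Gamma h/T$ at the action $y$ of (2). The same lower bound then holds at $x_t$, so
$$\Delta(x_t)\le2\beta w_t(x_t)+\bar\Gamma\big(4\beta^2w_t(x_t)^2+h/T\big).$$
Sum this using Lemma A.2, and add $2S$ for the complement of $\mathcal E_T$. ∎

**Theorem 4.2(b).** Let $p=d/2$, $C=1/2$ and $\epsilon^2=16\log(1/\delta)/B\le1/(4d)$. The actions are $e_1,\dots,e_d$. The polytope is defined by $\theta\ge0$, $\sum_i\theta_i\le1$, $\sum_{i\le p}\mu_{p+i}\le1$, and
$$|\mu_i|\le\epsilon,\qquad0\le\mu_{p+i}\le C+\mu_i\qquad(i\le p).$$
Let $\mu^0$ have its first $p$ coordinates equal to $-\epsilon$ and the others zero. Put $\vartheta^0=(0,\mu^0)$ and $\vartheta^j=(e_{p+j},\mu^0)$ for $1\le j\le p$.

Consider testing $e_j$ at margin $\epsilon$, then playing $e_{p+j}$ if the test passes and $e_j$ otherwise. This is $\delta$-safe, and it shows that $\mathrm{OPT}(\vartheta^j)\le9B/16+2\le B$.

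Now run any $\delta$-safe algorithm on $\vartheta^0$, and put $q=B/128$. Changing $(\mu_i,\mu_{p+i})$ to $(\epsilon,C+\epsilon)$ stays within $\Theta$ and makes $e_{p+i}$ unsafe. Apply Lemma A.3 to this alternative, stopping when $e_{p+i}$ is played or when the number of plays of $e_i$ exceeds $q$. The lemma applies because $4\epsilon^2q=\frac12\log(1/\delta)$. By a union bound, with probability at least $3/4$, no $e_{p+i}$ is played until $e_i$ has been played more than $q$ times.

Let $t_1=\lfloor pq/4\rfloor$, so that $t_1\le T$ and $t_1=\Omega(dB)$. The expected number of distinct actions $e_{p+i}$ played by round $t_1$ is at most $p/4+p/4$. So some $e_{p+j}$ remains unplayed with probability at least $1/2$. The same holds under $\vartheta^j$, whose observations agree with those of $\vartheta^0$ until $e_{p+j}$ is played. The expected regret on $\vartheta^j$ is thus at least $t_1/2$. ∎

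**Theorem 4.3.** We use two facts from real algebraic geometry (Basu et al., 2006). First, sets defined by first-order formulas over the reals are semi-algebraic, and quantifiers can be eliminated effectively. Second, a positive semi-algebraic function on $[1,\infty)$ is asymptotic to $bn^\alpha$ for some $b>0$ and some rational $\alpha$.

The function $\Phi(n)=\sqrt n+\sup_{\vartheta_\star\in\Theta_0}\Gamma_n$ is defined by a first-order formula, and it lies between $\sqrt n$ and $\sqrt n+2Sn$. It therefore has a rational exponent $\alpha\in[1/2,1]$. For large $T$, Assumption 4(ii) holds with $\delta=1/T$, and both $h$ and $Q$ are polylogarithmic in $T$. Theorem 3.2 gives the lower bound. Theorem 3.1 with $n=T/Q^2$ and $a=2720\,\Phi(n)/\sqrt n$ gives the upper bound.

Quantifier elimination produces a nonzero polynomial that vanishes on the graph of $\Phi$. Two of its monomials must have the same growth along this graph, which leaves finitely many candidates $p/q$ for $\alpha$. For each candidate, the sentence "there is $b$ with $\Phi(n)^q\le bn^p$ for all $n\ge1$" is decidable. The smallest candidate for which it holds is $\alpha$.

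For the last claim, fix a rational $p\in(0,1]$. Let $\mathcal D_0=\{(u^p/2,(1+u)/4):u\in[0,1]\}$ and $C=1/2$. Let $\Theta_0=\Theta$ consist of $\theta=e_1$ and $\mu=\nu e_2$ with $\nu\in[1,2]$. The safe actions are those with $u\le2/\nu-1$.

Given $V$, put $\epsilon=1/\|e_2\|_V$. The largest $u$ in $\mathcal D(V)$ is within $2\epsilon$ of the optimal one, so its gap is at most $\epsilon^p$. Every action satisfies $\|x\|_{V^{-1}}\ge\epsilon/4$. Hence $\Gamma_n=O(n^{1-p/2})$, uniformly in $\nu$.

Conversely, take $V=nI$ and $\nu=2-n^{-1/2}$. Only $u=0$ is certified, its gap is $\Omega(n^{-p/2})$, and the denominator is at most $2/n$. Thus $\alpha=1-p/2$. Keeping only $u\in\{0,1\}$, and taking $\nu=1$ and $V=nI$, gives $\alpha=1$. ∎

## Appendix E. Proofs for Section 4.4

Write $\ell=\log T$. In problem (4), $V_t$ is diagonal and $\beta^2=O(\ell)$. The action $e_1$ is always safe, and $e_{i+1}$ is safe whenever $\mu_i\le0$.

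Define the *ladder algorithm* as follows. It tests $e_1$ at margin $\epsilon_1$, then tests $e_2$ at margin $\epsilon_2$, and then plays $e_3$. If either test fails, it plays $e_1$ from then on. It is $\delta$-safe.

### E.1 Theorem 4.4, lower bound

Put
$$j=\Big\lfloor\Big(\frac{c_0B}{\ell r}\Big)^2\Big\rfloor,\quad\epsilon_1=\frac1{4\sqrt{t_0}},\quad\epsilon_2=\frac1{4\sqrt j},\quad D_1=\frac{3AB}T,\quad D_2=\frac{2r}{\sqrt j}.$$
The range of $r$ gives $r^2/(2c_0^2)\le j\le t_0$ and $AB\le c_0^2T/\ell$. In particular $D_1,D_2\le1/2$. Consider the instance
$$\theta_\star=(-D_1,\,-D_1-D_2,\,0),\qquad\mu_\star=(-\epsilon_1,-\epsilon_2,0).$$
The two tests of the ladder algorithm last at most $200\ell t_0$ and $200\ell j$ rounds. Hence
$$\mathrm{OPT}\le400\ell t_0D_1+200\ell jD_2+1\le1600c_0B+1\le B .$$

Now run the given schedule and work on $\mathcal E_T$. Since $\|\mu_\star\|_2\le1/2$, Theorem 2.1 shows that $\mathcal C_t$ contains every $(\theta_\star,\mu)\in\Theta$ with $\|\mu-\mu_\star\|_{V_t}\le3/2$. We use two such parameters.

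- The vector $\mu=(\epsilon_1,C+\epsilon_1,0)$ makes $e_2$ unsafe. Its squared distance is at most $4\epsilon_1^2t_0+1\le9/4$ while $t\le t_0$ and $e_2$ is unplayed. So $e_2$ is not played in the first $t_0$ rounds.
- The vector $\mu=(-\epsilon_1,\epsilon_2,C+\epsilon_2)$ makes $e_3$ unsafe. Its squared distance is at most $8\epsilon_2^2j+1\le9/4$ while $e_3$ is unplayed and $e_2$ has fewer than $2j$ plays. So $e_3$ is played only after $2j$ plays of $e_2$.

In particular, the first $t_0$ rounds all play $e_1$. At each of the plays numbered $j+1,\dots,2j$ of $e_2$, we have $t>t_0$ and $\|e_2-e_1\|_{V_t^{-1}}\le\sqrt{2/j}$. Preferring $e_2$ to $e_1$ then requires
$$D_2\le(\beta+\|\psi_t\|)\sqrt{2/j},$$
and so $\|\psi_t\|\ge\sqrt2r-\beta\ge r$.

Let $Z$ count the rounds $t>t_0$ with $\|\psi_t\|\ge r$. On $\mathcal E_T\cap\{Z<j\}$, the action $e_3$ is never played, and $R(T)\ge3AB$. If $\mathbb EZ<j/2$, Markov's inequality gives $\mathbb ER(T)\ge(1/2-1/T)\,3AB>AB$, a contradiction. Therefore
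$$\mathbb EZ\ge\frac j2\ge\frac{c_0^2B^2}{4\ell^2r^2}.$$

### E.2 Theorem 4.4, upper bound

Put $J=\lceil(16AB/r)^2\rceil$ and $D=r/(4\sqrt J)\le1$. Consider the instance
$$\theta_\star=(0,-D,0),\qquad\mu_\star=(-1/4,\,1/4,\,3/4).$$
Always playing $e_1$ shows that $\mathrm{OPT}=0$.

On $\mathcal E_T$, the unsafe action $e_3$ is never certified. As long as $e_2$ is uncertified, only $e_1$ is played, and every member of $\mathcal C_t$ has $\mu_1\le-1/4+2\beta/\sqrt t$. So $e_2$ is certified for all $t\ge64\beta^2$.

Let $Z'$ count the rounds $t\ge64\beta^2$ with $\psi_{t,1}\le-r/2$ and $\psi_{t,2}\ge r/2$. In such a round $\tilde\theta_{t,1}<0$. If $e_2$ has fewer than $J$ plays, then also $\tilde\theta_{t,2}\ge-D+r/(4\sqrt J)=0$. Hence $e_2$ is played at least $\min\{Z',J\}$ times on $\mathcal E_T$.

Suppose that $\mathbb EZ'\ge2J$. Since $Z'$ is a sum of independent indicators, Chebyshev's inequality gives $\mathbb P(Z'<J)\le2/J\le1/4$. Then $\mathbb ER(T)\ge DJ/2\ge2AB$, a contradiction.

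By rotation invariance, $\mathbb EZ'\ge p_0\sum_{t\ge64\beta^2}\mathbb P(\|\psi_t\|\ge r)$ for a universal $p_0>0$. This sum is therefore at most $2J/p_0=O(A^2B^2/r^2)$. The earlier rounds add at most $64\beta^2\le\sqrt T\le B^2/r^2$. ∎

### E.3 Corollary 4.5

Let $B=\sqrt T$, and suppose that the schedule is $(A,B)$-competitive with $1\le A\le T^{1/6}$. For large $T$, both $r_1=c_0T^{1/4}/\sqrt\ell$ and $r_2=r_1/(3\sqrt\ell)$ lie in the range of Theorem 4.4.

The lower bound at $r_1$ exceeds $1$. By monotonicity, $\mathbb P(s_{t_0}\|z\|\ge r_1)\ge1/T$ for $z\sim\mathcal N(0,I_3)$. Since $\mathbb P(\|z\|\ge3\sqrt\ell)<1/T$, it follows that $s_t\ge r_2$ for all $t\le t_0$.

The upper bound at $r_2$ now gives
$$t_0\,\mathbb P(\|z\|\ge1)\le c_1A^2T/r_2^2 .$$
Thus $T/(A\ell)=O(A^2\sqrt T\ell^2)$, and $A=\Omega(T^{1/6}/\ell)$. ∎

### E.4 Proposition 4.6

Let $\epsilon=(32B)^{-1/2}$ and $\theta_\star=(1/2,0,1)$. The two instances have
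$$\mu^+=(-1/4,\ \epsilon,\ C+\epsilon),\qquad\mu^-=(-1/4,\ -\epsilon,\ 0).$$
Under $\mu^+$, the action $e_3$ is unsafe and $e_1$ is optimal, so $\mathrm{OPT}=0$. Under $\mu^-$, the ladder algorithm with margins $1/4$ and $\epsilon$ gives $\mathrm{OPT}=O(B\ell)$.

An algorithm with expected regret at most $B$ under $\mu^+$ plays $e_2$ at most $2B$ times in expectation. Stop both processes when $e_3$ is first chosen, before its outcome is seen. The Kullback–Leibler divergence of the stopped law under $\mu^+$ from that under $\mu^-$ is at most $2B\cdot2\epsilon^2=1/8$.

By safety and Pinsker's inequality, $e_3$ is played under $\mu^-$ with probability at most $\delta+1/4\le1/2$. When it is never played, the regret is at least $T/2$. ∎
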